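\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\par\noindent{\bf Proof. }}{\hfill{\bf Q.E.D.}\par\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{A Superpolynomial Lower Bound for the Leap Gradient Algorithm with Small Steps on Random Polynomials of Even Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper proves a lower bound for Nikitin's recursive Leap Gradient Algorithm on random polynomials of the kind used to test it. Fix $-1<b\le 1$. Let a monic polynomial of even degree $n$ have $n/2$ independent conjugate pairs of roots, uniformly distributed in $[-1,b]\times[-1,1]$. With probability tending to one, the algorithm makes at least $\exp(n^{1/3}/\ln^7 n)$ recursive calls when it minimizes this polynomial on $[-1,1]$ in exact arithmetic with any step $0<h\le n^{-5}$. For $h=n^{-5}$ exhaustive search needs only $O(n^6)$ operations.
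\end{abstract}

\section{Introduction}
\label{intro}

The global minimum of a univariate polynomial can be found by locating its critical points, by exhaustive search on a grid, or by Lipschitz methods \cite{Lera}, \cite{Piyavskii}, \cite{Shubert}. Nikitin \cite{Nikitin} proposed another procedure, the Leap Gradient Algorithm (LGA). It descends to a local minimum $x$ of $f$, recursively minimizes the slope $(f(t)-f(x))/(t-x)$ over $t\ge x$, and leaps to the minimizer if that slope is negative. Theorem 3 of \cite{Nikitin} says that finitely many steps suffice for every polynomial. The evidence of efficiency given there is experimental. It comes from random real polynomials with roots uniformly distributed in a rectangle $[-1,b]\times[-1,1]$.

These experiments suggest that finiteness might be improved to a polynomial bound, at least for most polynomials of that model. This paper shows that it cannot. For fixed $b$ and even degree $n\to\infty$, with probability tending to one, LGA in exact arithmetic makes at least
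$$
\exp\big(n^{1/3}/\ln^7 n\big)
$$
recursive calls, for every step $0<h\le n^{-5}$ (Theorem \ref{main}). Thus neither its mean nor its median running time is polynomial in $n$ and $1/h$, whereas exhaustive search takes $O(n/h)$ operations. The result is asymptotic and its threshold for $n$ is very large, so it does not conflict with the timings in \cite{Nikitin}. Nothing is claimed for odd degrees or for a fixed step, and no matching upper bound is proved.

The work is caused by nonreal roots at distance about $n^{-2/3}$ from the real axis. Such a root is usually too far from the axis to create a local minimum of $f$. We show that, if it is isolated and suitably placed, it nevertheless forces a leap in every branch of the recursion that approaches it. The exponent has a simple heuristic explanation. A divided difference with about $nd$ nodes at distance $d$ from its saddle point reacts to roots within $\sqrt{d/n}$ of that point. A box with sides $d$ and $\sqrt{d/n}$ begins to contain roots when $d$ reaches $n^{-1/3}$.

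We know of no published bound on the running time of LGA. The closest average-case results concern real root isolation for polynomials with random coefficients \cite{Emiris}, \cite{Ergur}, and they show that random inputs are easy. In spirit our bound is nearer to Chv\'atal's for branch and bound on random knapsack problems \cite{Chvatal}. Derivatives of polynomials with independent roots are studied in \cite{Byun}, \cite{Kabluchko}, and Galligo \cite{Galligo} describes conjugate pairs falling onto the real axis under repeated differentiation. The additional difficulty here is that the nodes are chosen by the algorithm and depend on all the roots. We therefore use randomness once, in Theorem \ref{roots}, and then argue deterministically. The main tool is a saddle point estimate in the manner of Hayman \cite{Hayman}, with the Gaussian approximation replaced by a bound for log-concave densities \cite{Lovasz}.

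The paper is arranged as follows.

Section \ref{algorithm} specifies the algorithm and the random polynomials.

Section \ref{random} collects the properties of their roots.

Section \ref{start} follows LGA into a region where the polynomial grows exponentially.

Section \ref{saddlesec} proves the saddle point estimate.

Section \ref{local} applies it near a root that lies close to the real axis.

Section \ref{leaps} shows that each such root doubles the number of calls.

\section{LGA for random polynomials}
\label{algorithm}

Fix $b\in(-1,1]$ and let $n$ be even. Let $\zeta_1,\dots,\zeta_{n/2}$ be independent and uniformly distributed in the rectangle $-1\le\re\zeta\le b$, $|\im\zeta|\le1$. Consider the problem
\begin{equation}
\label{model}
f(x)=\prod_{j=1}^{n/2}(x-\zeta_j)(x-\bar\zeta_j)\quad\to\quad\min_{x\in[-1,1]}.
\end{equation}
This is our reading, for even degrees, of the model in \cite[Section 6]{Nikitin}, which does not spell out the pairing of roots or the leading coefficient.

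The following is the procedure of \cite[Section 4]{Nikitin} with step $h>0$. A \emph{call} $(g,s)$ receives a polynomial $g$ and a starting point $s$. The top call is $(f,-1)$, and all arithmetic is exact.

\paragraph{The call $(g,s)$.}
\begin{itemize}
\item[\bf STEP 0.] If $\deg g\le2$, return a minimizer of $g$ on $[s,1]$. Otherwise put $x=s$ and $J=0$.
\item[\bf STEP 1.] While $x<1$ and $g(x+h)\le g(x)$, replace $x$ by $x+h$. If $x\ge1$, return $1$.
\item[\bf STEP 2.] If $J\ge\deg g-2$, return $x$. Otherwise let $x^\star$ be the result of the call
$$
\Big(t\mapsto\frac{g(t)-g(x)}{t-x},\;x\Big).
$$
If $x^\star>x$ and $g(x^\star)<g(x)$, then \emph{leap}: increase $J$ by $1$ if $x=s$ and by $2$ otherwise, put $x=x^\star$, and go to {\bf STEP 1}. In all other cases return $x$.
\end{itemize}

The values taken by $x$ are the \emph{positions} of the call. Those at which STEP 2 is entered are its \emph{stops}, and the calls made there are its \emph{children}. We use three immediate properties.
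\begin{itemize}
\item[(A)] The positions increase, and the values of $g$ at them do not increase. A call whose positions stay below $1$ returns its last position.
\item[(B)] A step from $x$ to $x+h$ requires $g'(\xi)\le0$ for some $\xi\in(x,x+h)$. A stop at $x$ requires $g'(\xi)>0$ for some such $\xi$.
\item[(C)] Every child $(g,s)$ satisfies $g(s+h)>0$.
\end{itemize}

For a finite nonempty multiset $X$ of real nodes put
$$
Z_X(z)=\prod_{x\in X}(z-x),\qquad \psi_X(z)=\sum_{x\in X}\frac1{z-x},\qquad
g[X]=\frac1{2\pi i}\oint\frac{g(z)}{Z_X(z)}\,dz,
$$
where the contour surrounds $X$. Thus $g[X]$ is the usual divided difference \cite{deBoor}. Unions of multisets count multiplicities. The descendant of $(g,s)$ reached through the stops $X$ is the call $(g[X,\cdot\,],\max X)$, and the derivative of its polynomial at $\xi$ is $g[X,\xi,\xi]$.

Products will be estimated by
\begin{equation}
\label{products}
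|(1+u)e^{-u}-1|\le e^{|u|^2}-1,\qquad \Big|\prod(1+u_j)-1\Big|\le\prod(1+|u_j|)-1 .
\end{equation}
For the first inequality, the power series gives the bound $1+(r-1)e^r$ with $r=|u|$, and the derivative $re^r$ of this bound is at most $2re^{r^2}$.

\section{Roots of a random polynomial}
\label{random}

Throughout the paper
$$
\Lambda=\ln n,\qquad \rho=n^{-1/2},\qquad D=n^{-1/3},\qquad L=\Lambda^{-3},\qquad m=(b-1)/2 .
$$
The potential $U(x)=\mathbb E\ln|x-\zeta_1|$ satisfies
$$
U'(x)=\frac1{2(1+b)}\int_0^1\ln\frac{(x+1)^2+t^2}{(x-b)^2+t^2}\,dt .
$$
Hence $U$ is symmetric about $m$ and increasing on $[m,\infty)$. On $(-1,b)$,
$$
U''(x)=\frac1{1+b}\Big(\arctan\frac1{x+1}+\arctan\frac1{b-x}\Big)
$$
lies between two positive constants.

A real number $y$ is a \emph{trap} if $f$ has roots $y\pm i\eta$ with $0<\eta\le n^{-2/3}\Lambda^{-3}$ and has no other root in
$$
V_y=\{|z-y|\le3\rho\}\cup\{|\re z-y|\le3D,\ |\im z|\le n^{-2/3}\}.
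$$
Distinct traps are more than $3D$ apart. For a root $\zeta$ put $\theta(\zeta)=n\,|U'(\re\zeta)\im\zeta|$.

\begin{theorem}
\label{roots}
For every $\varepsilon>0$ there is $\delta>0$ such that, for all large even $n$, the following statements hold with probability at least $1-\varepsilon$. The constants in (b) and (d) depend only on $b$.
\begin{itemize}
\item[(a)] Every disc of radius $\rho$ contains at most $2\Lambda$ roots, and every root has $|\im\zeta|\ge n^{-2}$.
\item[(b)] For all $x\in[-1,2]$ the sums over the roots satisfy
$$
\sum_{|x-\zeta|>\rho}\frac1{x-\zeta}=nU'(x)+O(\sqrt n\Lambda),\qquad
\sum_{|x-\zeta|>\rho}\frac1{|x-\zeta|^2}=O(n\Lambda^2).
$$
\item[(c)] The real parts of the roots with $0<\im\zeta\le n^{-0.9}$ are more than $2n^{-1/4}$ apart.
\item[(d)] Every subinterval of $[-1,b]$ of length $L/2$ contains at least $cn^{1/3}\Lambda^{-6}$ traps, where $c>0$.
\item[(e)] There is a root $\zeta_*$ with $y_*=\re\zeta_*\in[-1+\delta,m-\delta]$ and $\delta\le\theta(\zeta_*)\le1-\delta$, such that every root with $\re\zeta<y_*$ has $\theta(\zeta)>1+\delta$.
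\end{itemize}
\end{theorem}

\begin{proof}
We first show that each of (a)--(d) fails with probability $o(1)$.

(a) The number of the $\zeta_j$ in a fixed disc of radius $2\rho$ is binomial with bounded mean. It exceeds $\Lambda$ with probability at most $(C/\Lambda)^\Lambda$, and a union bound over $O(n)$ discs gives the first assertion. The second fails with probability at most $1/n$.

(b) Let $k(x,\zeta)=(x-\re\zeta)/\max(|x-\zeta|,\rho)^2$. Then
$$
|k|\le\sqrt n,\qquad \mathbb E\,k(x,\zeta_1)^2=O(\Lambda),\qquad \mathbb E\,k(x,\zeta_1)=U'(x)+O(\rho).
$$
By Bernstein's inequality, $\sum_\zeta k(x,\zeta)=nU'(x)+O(\sqrt n\Lambda)$ outside an event of probability $n^{-3}$. Since $k$ is $3n$-Lipschitz in $x$, a net of mesh $n^{-2}$ makes this uniform. By (a), the roots within $\rho$ of $x$ contribute $O(\sqrt n\Lambda)$. The second estimate follows from (a) by summing over $O(\Lambda)$ dyadic annuli.

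(c) The expected number of offending pairs is $O(n^2n^{-1.8}n^{-1/4})=o(1)$.

(d) Let $W$ count the traps in a fixed subinterval of length $L/4$. The probability $p_y$ of $\zeta_1\in V_y$ is $O(1/n)$, so $\mathbb EW\ge cn^{1/3}\Lambda^{-6}$. If $|y-y'|>6D$, then $V_y$ and $V_{y'}$ are disjoint, and
$$
(1-p_y-p_{y'})^{n/2-2}\le(1+O(1/n))(1-p_y)^{n/2-1}(1-p_{y'})^{n/2-1}.
$$
The other pairs $(y,y')$ form a fraction $O(D/L)$ of all pairs. Hence
$\operatorname{Var}W\le\mathbb EW+O(D/L)(\mathbb EW)^2$.
By Chebyshev's inequality, $W<\mathbb EW/2$ has probability $O(n^{-1/3}\Lambda^6)$. Take a union bound over $O(\Lambda^3)$ consecutive intervals.

(e) For fixed $\delta_1>0$ and large $n$, the probability that no root has $\re\zeta\le m-\delta_1$ and $\theta\le1/2$ is at most
$$
\exp\Big(-c\int_{-1}^{m-\delta_1}\frac{dx}{|U'(x)|}\Big).
$$
The integral diverges as $\delta_1\to0$, so we can fix $\delta_1$ for which this is below $\varepsilon/3$. Now consider the roots with $\re\zeta\le m-\delta_1$ for which either $\theta\in[0,\delta]\cup[1-\delta,1+\delta]$, or $\theta\le2$ and $\re\zeta\le-1+\delta$. Their expected number is $O(\delta)$, which is below $\varepsilon/3$ for a small $\delta\le\delta_1$. Outside these two exceptional events, the leftmost root with $\theta\le1+\delta$ serves as $\zeta_*$.
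\end{proof}

Until Theorem \ref{main} we assume that $f$ satisfies (a)--(e), that $n$ is large, and that $0<h\le n^{-5}$. Positive constants $c$, $C$ and all asymptotic estimates depend only on $b$ and $\delta$.

The function $\sum_\zeta\ln\max(|x-\zeta|,\rho)$ differs from $\ln f(x)$ by $O(\Lambda^2)$, and its derivative is the first sum in (b). Therefore
\begin{equation}
\label{logf}
\ln\frac{f(x')}{f(x)}=n\big(U(x')-U(x)\big)+O\big(\sqrt n\Lambda|x'-x|+\Lambda^2\big)
\end{equation}
for $x,x'\in[-1,2]$. By (a), we also have $|f'|\le n^3f$ on the real line.

\section{LGA: the first five calls}
\label{start}

LGA first stops near $y_*$. Four levels deeper, a single descent carries it to the mirror image $y^*=2m-y_*$, which lies in $[m+\delta,b-\delta]$.

\begin{theorem}
\label{entry}
Start at the top call and pass four times to the first child. The polynomial of the resulting call is
$$
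G=(f-H)/P,
$$
where $\deg H\le3$ and $P$ is a monic quartic whose zeros are real and within $\rho$ of $y_*$. This call has a first stop $\alpha$, with $|\alpha-y^*|\le2n^{-1/4}$. Moreover,
\begin{equation}
\label{Hsmall}
\max_{|z|\le2}|H(z)|\le n^{-10}f(x)\qquad\mbox{for }\ \alpha+L/4\le x\le2 .
\end{equation}
\end{theorem}

\begin{proof}
By (a) and (b),
$$
\frac{f'(x)}{f(x)}=nU'(x)+O(n^{0.9}\Lambda)+\sum_{|x-\zeta|\le n^{-0.9}}\frac1{x-\zeta}.
$$
By (c), the last sum contains at most one pair $y'\pm i\eta'$, which contributes $2(x-y')/((x-y')^2+\eta'^2)$. Let $x\le y_*$. The contribution is nonpositive if $y'\ge x$. Otherwise it is at most $1/\eta'\le n|U'(y')|/(1+\delta)$, by (e). Thus $f'<0$ on $[-1,y_*]$.

Put $\mu=n|U'(y_*)|$, which is of order $n$. On $[y_*,y_*+n^{-1/4}]$ the only possible pair is $\zeta_*,\bar\zeta_*$, so
\begin{equation}
\label{decr}
f'<0\quad\mbox{on }\ [y_*+3/\mu,\;y_*+n^{-1/4}].
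\end{equation}
The remaining roots satisfy $\sum(y_*-\zeta)^{-1}=-\mu+o(n)$ and $\sum|y_*-\zeta|^{-2}=o(n^2)$. By (\ref{products}), a positive multiple of $f(y_*+u/\mu)$ equals $(u^2+\theta^2)e^{-u}+o(1)$ locally uniformly in $\mathbb C$, where $\theta=\theta(\zeta_*)$.

By compactness, it suffices to prove the theorem along sequences of polynomials and steps for which $\theta$ converges. Let $\gamma\in(0,2)$ be the limit of $2-2\sqrt{1-\theta^2}$. LGA commutes with increasing affine changes of variable and with positive scaling. We therefore work with $s=u-\gamma/2$, with the step $\mu h=O(n^{-4})$, and with a multiple $g_0$ of $f$ such that
$$
g_0(s)\to\varphi(s)=(s^2+\gamma s+\gamma)e^{-s}.
$$
All limits below are locally uniform in $\mathbb C$. Let $g_1,\dots,g_4$ be the polynomials of the successive first children. Let $s_j$ be the first stop of $g_j$, and put $c_j=g_j(s_j)$.

We have $\varphi'(s)=s(2-\gamma-s)e^{-s}$. By (B), $s_0$ is within one step of a simple zero of $g_0'$, and $s_0\to0$. Since $g_1'(s_0)\to\varphi''(0)/2>0$, we get $s_1=s_0$ and $c_1=g_0'(s_0)=O(n^{-4})$. Hence $g_2$ tends to
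$$
\varphi_2(s)=\frac{\varphi(s)-\gamma}{s^2}=e^{-s}-\gamma\int_0^1te^{-ts}\,dt .
$$
The function $e^s\varphi_2'(s)=\gamma\int_0^1t^2e^{(1-t)s}dt-1$ is negative at $0$ and increases to infinity. So $\varphi_2'$ has a single zero $\tau>0$, and $\varphi_2''(\tau)>0$. Since $\varphi_2$ vanishes at $+\infty$, we have $\varphi_2(\tau)<0$. The same argument as before gives
$$
s_3=s_2\to\tau,\qquad c_2\to\varphi_2(\tau)<0,\qquad c_3=O(n^{-4}).
$$

Consequently $g_4(\tau+v)$ tends to $(\varphi_2(\tau+v)-\varphi_2(\tau))/v^2$. Because $\varphi_2'(\tau)=0$, this limit equals
$$
\gamma\int_0^1t^2e^{-t\tau}\big(\omega(1,v)-\omega(t,v)\big)\,dt,\qquad
\omega(t,v)=\frac{e^{-tv}-1+tv}{tv^2}.
$$
Here $\partial_t\omega=\int_0^1re^{-rtv}dr$ has a negative derivative in $v$, so the limit has one too. Thus $g_4'<0$ on $[s_3,M]$ for every fixed $M$ and large $n$.

Newton's formula gives $g_4=g_0/\Pi+\chi$, where $\Pi=(s-s_0)^2(s-s_2)^2$ and
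$$
\chi=-\frac{c_0}{\Pi}-\frac{c_1}{(s-s_0)(s-s_2)^2}-\frac{c_2}{(s-s_2)^2}-\frac{c_3}{s-s_2}.
$$
For a large fixed $M\ge3$ and $M\le s\le4\mu$,
$$
\chi'=\frac{2c_2}{(s-s_2)^3}+O(s^{-4})+O(n^{-4}s^{-2})\le-cn^{-3},\qquad
\Big(\frac{g_0}{\Pi}\Big)'\le\frac{g_0'}{\Pi}.
$$
By (\ref{decr}), the last quantity is negative while $x\le y_*+n^{-1/4}$. From there to $y^*-n^{-1/4}$, (\ref{logf}) gives $f(x)\le e^{-\sqrt n}f(y_*)$. Since $|f'|\le n^3f$, the quantity is then $o(n^{-3})$. Hence $g_4'<0$ all the way from $s_3$ to $x=y^*-n^{-1/4}$.

For $y^*+n^{-1/4}\le x\le2$, (\ref{logf}) gives $f(x)\ge e^{\sqrt n}f(y_*)$, so there $g_4$ exceeds $g_4(s_3)=O(1)$. By (A) and (B), this locates $\alpha$. Finally, the $c_j$ with $j\le3$ are bounded, so $|H(z)|\le Cn^3f(y_*)$ for $|z|\le2$. This proves (\ref{Hsmall}).
\end{proof}

\section{Divided differences at a saddle point}
\label{saddlesec}

The next estimate places no condition on the number or the spacing of the nodes. It uses the following fact \cite[Lemma 5.5]{Lovasz}: a log-concave probability density on $\mathbb R$ with variance $1$ takes a value between $1/8$ and $1$ at its mean.

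\begin{theorem}
\label{saddle}
Let $Y$ consist of real nodes $\sigma-u_j$ with $0<u_j\le T/2$. Put
$$
\lambda=\sum_j\frac1{u_j},\qquad w=\Big(\sum_j\frac1{u_j^2}\Big)^{-1/2},\qquad
\Psi(t)=\sum_j\frac{t^2}{u_j(u_j+t)} .
$$
Let $\phi$ be analytic on $|z-\sigma|\le T$ and real on the real axis, with $\phi(\sigma)\ne0$. If
$$
\Big|e^{-\lambda v}\frac{\phi(\sigma+v)}{\phi(\sigma)}-1\Big|\le\exp\Big(\frac{1+\Psi(|v|)}{1000}\Big)-1\qquad\mbox{for }\ |v|\le T,
$$
then
$$
\frac w{16}\le\frac{Z_Y(\sigma)\,\phi[Y]}{\phi(\sigma)}\le2w .
$$
\end{theorem}

\begin{proof}
The quantity to be estimated is
$$
\frac1{2\pi i}\oint e^{-\lambda v}\frac{\phi(\sigma+v)}{\phi(\sigma)}\,A(v)\,dv,\qquad
A(v)=\prod_j\frac{e^{v/u_j}}{1+v/u_j}.
$$
We integrate over the boundary of the sector $|v|\le T$, $2\pi/3\le\arg v\le4\pi/3$. By Laplace inversion, $(2\pi i)^{-1}\oint A\,dv$ is the density at $\lambda$ of a sum of independent exponential variables with rates $u_j$. This density is log-concave, with mean $\lambda$ and variance $w^{-2}$. So its value at $\lambda$ lies in $[w/8,w]$.

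To bound the error, put $t=|v|$ and $s=t/u_j$. On the two rays the $j$-th factor of $A$ has modulus $e^{-\beta(s)}$, where
$$
\beta(s)=\frac s2+\frac12\ln(1-s+s^2),\qquad
\beta'(s)=\frac{s(1+s)}{2(1-s+s^2)}\ge\frac s{2(1+s)} .
$$
Thus $\beta(s)\ge s^2/(4(1+s))$. On the arc $s\ge2$, so the factor has modulus at most $e^{-s/2}$. Therefore $|A(v)|\le e^{-\Psi(t)/4}$ on the whole contour.

Since $u_j\ge w$, we have $\Psi(t)\ge(t/w)^2/(1+t/w)\ge t/w-1$. By convexity, $e^{r/1000}-1\le0.008\,e^{r/8}$ for $r\ge0$. Hence the integrand differs from $A(v)$ by at most $0.008\,e^{1/4}e^{-t/(8w)}$. The total error is at most
$$
\frac{0.008\,e^{1/4}}{2\pi}\Big(16w+\frac{2\pi}3\cdot\frac{8w}e\Big)<\frac w{16}.
$$
\end{proof}

\section{Divided differences near a trap}
\label{local}

Fix a trap $y\in[\alpha+L/2,\alpha+L]$ with roots $y\pm i\eta$. Put $\lambda=nU'(y)$, which is of order $n$, and write
$$
G=qF+R,\qquad q(z)=(z-y)^2+\eta^2,\qquad F=\frac f{qP},\qquad R=-\frac HP .
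$$
For real $\sigma$ with $|\sigma-y|\le2D$ we have $F(\sigma)>0$, and for $|v|\le4L$
\begin{equation}
\label{expo}
\Big|e^{-\lambda v}\frac{F(\sigma+v)}{F(\sigma)}-1\Big|\le e^{B|v|+S|v|^2}-1 .
\end{equation}
Here $S=Cn\Lambda^2$, and
$$
B=C\sqrt n\Lambda\ \mbox{ if }\ |\sigma-y|\le2\rho,\qquad B=Cn^{2/3}\Lambda\ \mbox{ otherwise}.
$$
To see this, apply (\ref{products}) to the factors $1+v/(\sigma-\zeta)$. The roots farther than $\rho$ from $\sigma$ are handled by (b) and by $nU'(\sigma)=\lambda+O(n|\sigma-y|)$. Omitting $y\pm i\eta$ changes the first sum in (b) by at most $2\sqrt n$. Within $\rho$ of $\sigma$, the function $F$ has no zero in the first case. In the second case it has at most $2\Lambda$, each at distance at least $n^{-2/3}$ from $\sigma$. Finally, $P(\sigma)/P(\sigma+v)=1+O(|v|)$.

Let $\Gamma_\sigma$ be the circle with center $\sigma-2L$ and radius $2L$. On it $|z-x|\ge|\sigma-x|$ for every real $x\ge\alpha$, and $|R|\le n^{-9}F(\sigma)$ by (\ref{Hsmall}). Thus, for $Y\subset[\alpha,\sigma)$,
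\begin{equation}
\label{Rbound}
|R[Y]|\le n^{-9}F(\sigma)/Z_Y(\sigma).
\end{equation}
Suppose that $|\sigma-y|\le2\rho$. Then $B^2+S=o(\lambda/L)$. On $\Gamma_\sigma$ we have $\re v=-|v|^2/(4L)$, where $v=z-\sigma$, so (\ref{expo}) gives $|F|\le2F(\sigma)$. Also $q=o(1)$ there. Hence
\begin{equation}
\label{Gbound}
|G|\le F(\sigma)\ \mbox{ on }\Gamma_\sigma,\qquad |G[Y]|\le F(\sigma)/Z_Y(\sigma)\ \mbox{ for }\ Y\subset[\alpha,\sigma).
\end{equation}

The \emph{saddle} of $Y$ is the unique $\sigma>\max Y$ with $\psi_Y(\sigma)=\lambda$. We use Theorem \ref{saddle} at the saddle with $T=4L$. Then $\Psi(t)\ge\lambda t^2/(6L)$ for $t\le T$, and so
\begin{equation}
\label{small}
St^2=o(1+\Psi(t)),\qquad\mbox{and}\qquad Bt=o(1+\Psi(t))\ \mbox{ if }\ |\sigma-y|\le2\rho .
\end{equation}
Put $K=10^5$ and $N=n^{4/3}\Lambda^3$. For $Y\subset[\alpha,y)$ define
$$
\Delta(Y)=\lambda-\psi_Y(y),\qquad \kappa(Y)=\sum_{x\in Y}\frac1{(y-x)^2}.
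$$
The saddle lies to the left of $y$ exactly when $\Delta(Y)>0$.

\begin{theorem}
\label{signs}
Let $Y\subset[\alpha,y-\rho]$ satisfy $\Delta\ge\frac K2\sqrt\kappa$. Let $\sigma=y-a$ be its saddle, and let $w$ be as in Theorem \ref{saddle}.
\begin{itemize}
\item[(i)] We have $\Delta\ge c\sqrt{n\Lambda^3}$ and $\Delta\ge a\kappa$. If $a\le\rho/2$, then $\Delta\le2a\kappa$.
\item[(ii)] If $a\le2\rho$, or if $a\le2D$ and $\Delta\ge Na$, then
$$
G[Y]>0,\qquad \big((z-y)F\big)[Y]\le-\frac{aw}{16}\cdot\frac{F(\sigma)}{Z_Y(\sigma)} .
$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Either $\Delta>\lambda/2$, or $\kappa\ge\psi_Y(y)/L\ge\lambda/(2L)$. Both cases give the first bound. The other two follow from
$$
\Delta=\psi_Y(\sigma)-\psi_Y(y)=\sum_{x\in Y}\frac a{(y-x)(y-x-a)} .
$$

(ii) By (i),
$$
\Psi(a)=a\Delta\ge\min\big(\Delta^2/(2\kappa),\,\rho\Delta/2\big)\ge10^9 .
$$
The function $\Psi(t)/t$ increases and $\Psi(t)/t^2$ decreases. Hence $\Psi(t)\ge a\Delta\min(t/a,t^2/a^2)$, and so $1+\Psi(t)\ge t\sqrt{\Delta/a}$. It follows that $2t/a\le10^{-4}(1+\Psi(t))$. If $\Delta\ge Na$, it also follows that $Bt=o(1+\Psi(t))$, because $B^2=o(N)$. Together with (\ref{small}), this shows that in either case
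$$
2t/a+Bt+St^2\le(1+\Psi(t))/1000 .
$$

Multiplying $F$ by $q$ or by $z-y$ adds at most $2|v|/a$ to the exponent in (\ref{expo}). So Theorem \ref{saddle} applies to both products. For $(z-y)F$ it gives the stated bound. For $qF$ it gives $(qF)[Y]\ge cn^{-3}F(\sigma)/Z_Y(\sigma)$, since $w\ge1/\lambda$ and $a\ge1/\Delta\ge1/\lambda$. Now (\ref{Rbound}) yields $G[Y]>0$.
\end{proof}

The next theorem prevents LGA from jumping over later traps. For $X\subset[\alpha,y)$ put
$$
r(X)=Z_X(y)\,G[X,y]/F(y),
$$
and call $X$ \emph{light} if $\psi_X(y+\rho)\le\lambda+\sqrt n\Lambda^3$.

\begin{theorem}
\label{confine}
Let $X\subset[\alpha,y)$.
\begin{itemize}
\item[(i)] If $|r(X)|\ge n^{-3/2}$, then $X$ is light.
\item[(ii)] If $X$ is light, then $|X|=o(n)$, and $G[X,x]>G[X,\max X]$ for $y+D\le x\le2$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\sigma=y+\rho$.

(i) We have $Z_X(\sigma)\ge Z_X(y)e^{\rho\psi_X(\sigma)}$, and $F(\sigma)\le F(y)e^{\lambda\rho+C\Lambda^2}$ by (\ref{expo}). So (\ref{Gbound}) gives
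$$
n^{-3/2}\le|r(X)|\le\rho^{-1}\exp\big(\rho(\lambda-\psi_X(\sigma))+C\Lambda^2\big).
$$
Hence $\psi_X(\sigma)\le\lambda+C\sqrt n\Lambda^2$.

(ii) First, $|X|\le2L\psi_X(\sigma)=o(n)$. Next, for $x\ge y+D$,
$$
G[X,x]=\frac{G(x)}{Z_X(x)}+\frac1{2\pi i}\oint_{\Gamma_\sigma}\frac{G(z)\,dz}{Z_X(z)(z-x)} .
$$
By (\ref{Gbound}), the last term and $G[X,\max X]$ are both at most $F(\sigma)/(\rho Z_X(\sigma))$ in modulus. Moreover $F(\sigma)\le Cnf(\sigma)$, and $G(x)\ge cf(x)$ by (\ref{Hsmall}). It therefore suffices to prove
\begin{equation}
\label{growth}
\ln\frac{f(x)}{f(\sigma)}-\ln\frac{Z_X(x)}{Z_X(\sigma)}\ge cn^{1/3}.
\end{equation}
Put $t=x-\sigma\ge D/2$. Since $u\ln(1+t/u)$ increases with $u$,
$$
\ln\frac{Z_X(x)}{Z_X(\sigma)}\le\psi_X(\sigma)\,2L\ln\Big(1+\frac t{2L}\Big)\le\psi_X(\sigma)\,t .
$$
If $t\le\delta/2$, then $n(U(x)-U(\sigma))\ge\lambda t+cnt^2$. By (\ref{logf}), the left side of (\ref{growth}) is at least $cnt^2-C\sqrt n\Lambda^3t-C\Lambda^2$, which is enough. If $t>\delta/2$, the first logarithm in (\ref{growth}) is at least $cn$, and the second is $O(nL\ln(1/L))=o(n)$.
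\end{proof}

\section{LGA: a leap at every trap}
\label{leaps}

From now on ``the call $X$'' means a descendant $(G[X,\cdot\,],\max X)$ of the call in Theorem \ref{entry}. Its degree is $n-4-|X|$. We keep the notation of Section \ref{local}. The call $X$ is \emph{ready} for the trap $y$ if
$$
X\subset[\alpha,y-D]\qquad\mbox{and}\qquad\Delta(X)\ge K\sqrt{\kappa(X)} .
$$
Starting from a ready call $X_0$ we follow first children. Thus $g_k=G[X_k,\cdot\,]$, the first stop of the call $X_k$ is $x_k$, and $X_{k+1}=X_k\cup\{x_k\}$. We write $\Delta_k$, $\kappa_k$, $r_k$ for the values of $\Delta$, $\kappa$, $r$ at $X_k$. The existence of these calls is part of the proofs.

\begin{theorem}
\label{negative}
If $X_0$ is ready for $y$, then for some $p\ge1$ the call $X_p$ exists, $X_p\subset[\alpha,y-\rho]$, and $r_p\le-2n^{-3/2}$.
\end{theorem}

\begin{proof}
\emph{The nodes stay away from the trap.} Suppose that
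$$
\Delta_k\ge K\sqrt{\kappa_k},\qquad \max X_k\le y-2\rho+h,
$$
as is true for $k=0$. Then $|X_k|\le L\lambda=o(n)$, so the call has degree greater than $n/2$. Theorem \ref{signs}(i) gives $1/\rho=o(\Delta_k)$. Adding one or two nodes from $[\alpha,y-\rho]$ therefore changes $\Delta$ by $o(\Delta_k)$ and $\kappa$ by $o(\Delta_k^2)$. The enlarged multiset still satisfies $\Delta\ge\frac K2\sqrt\kappa$.

Apply Theorem \ref{signs}(ii) to $Y=X_k\cup\{\xi,\xi\}$, for which $a<y-\xi$. For $\rho\le y-\xi\le2D$ we obtain
\begin{equation}
\label{barrier}
g_k'(\xi)>0\quad\mbox{if}\quad y-\xi\le2\rho\quad\mbox{or}\quad\Delta_k\ge2N(y-\xi).
\end{equation}
By (B), the first alternative forces a stop $x_k\le y-2\rho+h$. The argument can be repeated as long as $\Delta_k\ge K\sqrt{\kappa_k}$. Each new node lowers $\Delta$ by at least $1/L$. So there is a first $p\ge1$ for which this inequality fails, and
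\begin{equation}
\label{window}
\tfrac K2\sqrt{\kappa_p}\le\Delta_p<K\sqrt{\kappa_p}.
\end{equation}

\emph{A bound for $\kappa_p$.} The nodes in $[\alpha,y-D]$ contribute at most $\lambda/D$ to $\kappa_p$. Let $k<p$ and $x_k>y-D$. The point $x_k$ was reached by a step in some call $X_i$ with $i\le k$. So $g_i'(\xi)\le0$ for some $\xi\in(x_k-h,x_k)$, and (\ref{barrier}) gives $\Delta_k\le\Delta_i\le3N(y-x_k)$. Therefore
$$
\frac1{(y-x_k)^2}=\frac{\Delta_k-\Delta_{k+1}}{y-x_k}\le3N\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k}\le3N\ln\frac{\Delta_k}{\Delta_{k+1}} .
$$
Summing, and using $1\le\Delta_p\le\Delta_0\le\lambda$, we find
\begin{equation}
\label{kappa}
\kappa_p\le Cn^{4/3}\Lambda^4 .
\end{equation}

\emph{The value at the trap.} Write $X$, $\Delta$, $\kappa$ for $X_p$, $\Delta_p$, $\kappa_p$. We have
\begin{equation}
\label{three}
G[X,y]=\big((z-y)F\big)[X]+\eta^2F[X,y]+R[X,y].
\end{equation}
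Let $\sigma=y-a$ be the saddle of $X$. By (\ref{window}) and Theorem \ref{signs}(i), $a\Delta\le K^2$ and $a=O(\rho\Lambda^{-3/2})$. In particular $a\le\rho/2$, so $a\ge\Delta/(2\kappa)\ge\kappa^{-1/2}$ and $w\ge\kappa^{-1/2}/2$. By (\ref{expo}), $F(\sigma)=(1+o(1))e^{-\lambda a}F(y)$. Also $Z_X(\sigma)\le e^{-a\psi_X(y)}Z_X(y)$. Hence
$$
\frac{F(\sigma)}{Z_X(\sigma)}\ge\frac{e^{-K^2}}2\cdot\frac{F(y)}{Z_X(y)} .
$$
By Theorem \ref{signs}(ii), the first term of (\ref{three}) is at most $-c\kappa^{-1}F(y)/Z_X(y)$.

Let $y+a'$ be the saddle of $X\cup\{y\}$. Then $1/a'=\lambda-\psi_X(y+a')\ge\Delta$, so $a'=O(\rho\Lambda^{-3/2})$. For this multiset $w\le a'$. By (\ref{expo}) and (\ref{small}), Theorem \ref{saddle} applies to $F$, and it gives
$$
F[X,y]\le\frac{2F(y+a')}{Z_X(y+a')}\le\frac{4e^{\lambda a'}F(y)}{e^{a'\psi_X(y+a')}Z_X(y)}=\frac{4e\,F(y)}{Z_X(y)} .
$$
Finally, (\ref{Rbound}) at the point $y+1/n$ bounds the last term of (\ref{three}) by $Cn^{-8}F(y)/Z_X(y)$. Using (\ref{kappa}) and $\eta\le n^{-2/3}\Lambda^{-3}$, we conclude that
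$$
r_p\le-cn^{-4/3}\Lambda^{-4}+Cn^{-4/3}\Lambda^{-6}+Cn^{-8}\le-2n^{-3/2}.
$$
\end{proof}

A negative slope at $y$ would force a leap at once if every call returned an exact minimizer. With a positive step we cannot assume this, so we follow the negative value down the recursion until LGA finds it.

\begin{theorem}
\label{branch}
If a call is ready for $y$, then this call or one of its descendants performs a leap and has two children that are ready for every trap $y^+\in(y,\alpha+L]$.
\end{theorem}

\begin{proof}
Continue the chain of Theorem \ref{negative}. Say that the call $X_k$ \emph{succeeds} if $x_k>\max X_k$ and $g_k(x_k)<0$. Suppose that $k\ge p$ and
\begin{equation}
\label{invariant}
X_k\subset[\alpha,y),\qquad r_k\le-n^{-3/2}.
\end{equation}
By Theorem \ref{confine} and (A), $X_k$ is light, $|X_k|=o(n)$, and all positions of this call lie below $y+D<1$. In particular $x_k$ and the child $X_{k+1}$ exist.

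Put $\hat g_k=Z_{X_k}(y)g_k/F(y)$, so that $\hat g_k(y)=r_k$. Applying (\ref{Gbound}) with $\sigma=y+1/n$ gives $|\hat g_k'|\le Cn^2$ on $[\alpha,y+h]$. On this interval $\hat g_k$ therefore changes by at most $Cn^{-3}$ over a distance $h$.

If $x_k\ge y$, then the descent visited a point of $[y,y+h)$. There $\hat g_k<0$, so the call succeeds. Hence a call that does not succeed has $x_k<y$, and either $g_k(x_k)\ge0$ or $x_k=\max X_k$. In the latter case $g_k(x_k+h)>0$ by (C). In both cases $\hat g_k(x_k)\ge-Cn^{-3}$, and so
$$
r_{k+1}=r_k-\hat g_k(x_k)\le r_k+Cn^{-3}.
$$
There are fewer than $n$ levels and $r_p\le-2n^{-3/2}$, so (\ref{invariant}) persists until a call succeeds. It cannot persist forever, because it implies $k\le|X_k|=o(n)$.

Let $X_k$ be the first call with $k\ge p$ that succeeds. By (A), it returns a point $x^\star>x_{k-1}$ with $g_k(x^\star)<0$. Its parent $X=X_{k-1}$ therefore leaps. Since $X\subset X_k$, the multiset $X$ is light, so all positions of the parent also lie below $y+D$. The parent thus reaches a second stop. At that moment $J\le2$, so it creates a second child. Both children have the form $X\cup\{x\}$ with $x<y+D$.

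Let $y^+\in(y,\alpha+L]$ be a trap, and mark the quantities defined at $y^+$ with a plus sign. Since $y^+>y+3D$, we have $X\cup\{x\}\subset[\alpha,y^+-D]$ and
$$
\lambda^+\ge\lambda+cnD,\qquad \psi_X(y^+)\le\psi_X(y+\rho)-D\kappa^+(X).
$$
As $X$ is light,
$$
\Delta^+(X\cup\{x\})\ge cnD+D\kappa^+(X)-\sqrt n\Lambda^3-D^{-1}\ge c'D\big(n+\kappa^+(X)\big)
$$
with a constant $c'>0$. On the other hand, $\kappa^+(X\cup\{x\})\le n+\kappa^+(X)$. For both children it follows that $\Delta^+/\sqrt{\kappa^+}\ge c'D\sqrt n=c'n^{1/6}\ge K$.
\end{proof}

\begin{theorem}
\label{main}
Fix $b\in(-1,1]$, and let $f$ be the random polynomial (\ref{model}). With probability tending to one as the even degree $n$ tends to infinity, the following holds for all $0<h\le n^{-5}$ simultaneously. In exact arithmetic, LGA with step $h$ makes at least
$$
\exp\big(n^{1/3}/\ln^7n\big)
$$
calls on the problem (\ref{model}). The same bound holds for the total number of leaps in these calls.
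\end{theorem}

\begin{proof}
Fix $\varepsilon>0$, and let $f$ satisfy (a)--(e) of Theorem \ref{roots}. By Theorem \ref{entry}, LGA makes the call $X=\{\alpha\}$. By (d), the interval $[\alpha+L/2,\alpha+L]$ contains traps $y_1<\dots<y_W$ with $W\ge cn^{1/3}\Lambda^{-6}$. The call $\{\alpha\}$ is ready for $y_1$, because it has $\Delta=\lambda-O(1/L)$ and $\kappa=O(L^{-2})$.

Apply Theorem \ref{branch} to $y_1,\dots,y_W$ in turn. After the $j$-th trap we have $2^j$ calls with pairwise disjoint subtrees. In the end we have found $2^W$ calls and $2^W-1$ leaps. For large $n$ both numbers exceed $\exp(n^{1/3}\Lambda^{-7})$. The event (a)--(e) does not depend on $h$ and has probability at least $1-\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
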